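# A Distributional Variant of the Amortila-Jiang-Xie Lower Bound, with an Exact Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amortila, Jiang and Xie (2020) showed that discounted batch policy evaluation can be impossible with infinite data, despite a linearly realizable value function and good feature coverage. We ask whether this remains true when the features realize the entire distribution of the return. With continuous rewards it does, in a $4$-state MDP with $3$-dimensional features. With finitely many reward values it does if and only if the discount factor is algebraic. For $\gamma=p/q$ in lowest terms the threshold is exact: $q$ reward values can make learning impossible, while any $q-1$ real values give finite sample complexity.

&nbsp;

Wang, Foster and Kakade (2020) proved that finite-horizon batch evaluation can need exponentially many samples under linear realizability and feature coverage. Amortila, Jiang and Xie (2020) replaced "exponential" by "infinite" in the discounted setting; see also Zanette (2021) and Chen et al. (2021). Their example has a state $s_A$ with feature $\gamma$, which leads to a state $s_B$ with feature $1$ and no data. These features describe only the mean of the return. *Does the lower bound survive if the features describe its whole distribution?*

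Existing guarantees do not settle this. Under value realizability, the sharpest ones require an invertible LSTD matrix (Perdomo et al., 2022; Amortila et al., 2026), and Perdomo et al. show that a broad class of linear estimators fails otherwise. Guarantees for distributional evaluation assume Bellman completeness (Wu et al., 2023) or a bounded ratio of transition density to data density (Hong et al., 2024). We make none of these assumptions, and find that the answer depends on the arithmetic of $\gamma$.

We fix the policy and omit actions; for $Q$-functions, read state-action pairs as states. The state space is arbitrary, and rewards lie in a known set $R\subseteq[0,1]$. Let $\eta(s)$ be the law of $\sum_t\gamma^tr_t$ from $s$, let $V(s)$ be its mean, and put $H=1/(1-\gamma)$. The learner knows $\gamma$ and $\varphi:\mathcal S\to\mathbb R^d$, and receives $n$ i.i.d. tuples $(s,r,s')$.

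*Realizability* now means that $\eta(s)=\varphi(s)^\top\nu$ for all $s$, where $\nu$ is an unknown vector of $d$ finite signed measures. *Coverage* $\lambda>0$ means, as before, that $\|\varphi\|_2\le1$ everywhere and $\Sigma=\mathbb E[\varphi(s)\varphi(s)^\top]\succeq\lambda I$ under the data. Call $R$ *hard* if two MDPs with rewards in $R$ satisfy both assumptions with the same features and the same law of the data, but have different values. Let $N(\gamma)$ be the least size of a finite hard set, or $\infty$ if there is none.

Table 1 defines two MDPs, indexed by $\theta\in\{0,1\}$. Here $U[a,b)$ is a fresh uniform draw from $[a,b)$. When $\gamma=p/q$, it may instead be read as a uniform draw from the multiples of $1/q$ in $[a,b)$, and then only $q$ reward values occur. The data is uniform on $s_A,s_C,s_D$, so its law does not depend on $\theta$. If $G$ is the return from $s_D$, the return from $s_B$ has the law of $G+\theta$. The two values of $s_B$ therefore differ by $1$.

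| State | Reward | Next state | Feature |
|---|---|---|---|
| $s_A$ | $U[0,1)$ | $s_B$ | $(\gamma,\,1-\gamma,\,0)$ |
| $s_B$ | $U[0,\gamma)+\theta(1-\gamma)$ | $s_B$ | $(1,0,0)$ |
| $s_C$ | $U[\gamma,1)$ | $s_D$ | $(0,1,0)$ |
| $s_D$ | $U[0,\gamma)$ | $s_D$ | $(0,0,1)$ |

*Table 1: The four-state construction.*

Both assumptions hold under either reading of $U$:

- **Realizability:** We need $\eta(s_A)=\gamma\,\eta(s_B)+(1-\gamma)\,\eta(s_C)$. With probability $\gamma$, the reward at $s_A$ falls in the range of the reward at $s_B$, and the return then has conditional law $\eta(s_B)$. Otherwise the return is distributed as $U[\gamma,1)+\gamma G$ if $\theta=0$, and as $U[0,1-\gamma)+\gamma(G+1)$ if $\theta=1$. Both have law $\eta(s_C)$.
- **Coverage:** The matrix $3\Sigma$ is block diagonal. One block is $1$, and the other has determinant $\gamma^2$ and trace at most $2$. Hence $\Sigma\succeq(\gamma^2/6)I$.

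Thus $[0,1]$ is hard for every $\gamma$, and $N(p/q)\le q$.

**Extensions for algebraic $\gamma$ and for control.** Let $S_r$ push a measure forward by $x\mapsto r+\gamma x$. Suppose a finite MDP with rewards in a finite set $R$ has pairs of states $x_j,y_j$ with $V(x_j)\ne V(y_j)$. Suppose also that the differences $\xi_j=\eta(y_j)-\eta(x_j)$ satisfy
$$\xi_i=\sum_{j}\sum_{r\in R}c_{ijr}\,S_r\xi_j\qquad\text{for all }i,\tag{1}$$
with real coefficients. We claim that $R$ is hard. Put $c_i=\sum_{j,r}|c_{ijr}|>0$ and add the following states.

- The states $s_{B,j}^+$ and $s_{B,j}^-$ copy the one-step laws of $x_j$ and $y_j$ respectively if $\theta=0$. If $\theta=1$, the two laws are swapped.
- The state $s_{A,i}$ draws $(j,r)$ with probability $|c_{ijr}|/c_i$ and pays $r$. It moves to $s^+_{B,j}$ if $c_{ijr}>0$, and to $s^-_{B,j}$ otherwise.
- The state $\bar s_{A,i}$ does the same, with $x_j,y_j$ in place of $s_{B,j}^+,s_{B,j}^-$.

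Let the data be uniform on all states except the $s^\pm_{B,j}$, so that its law is independent of $\theta$. Give the data states indicator features, and set
$$\varphi(s^+_{B,j})-\varphi(x_j)\;=\;\varphi(y_j)-\varphi(s^-_{B,j})\;=\;c_j\big(\varphi(s_{A,j})-\varphi(\bar s_{A,j})\big).$$
With $\eta$ in place of $\varphi$, all three expressions equal $\theta\xi_j$, the last by (1). This proves realizability. Rescaling $\varphi$ gives positive coverage, and $V(s^+_{B,j})$ depends on $\theta$, which proves the claim.

Now let $\gamma$ be algebraic of degree $k$, and let $L$ be the additive group generated by $1,\gamma,\dots,\gamma^{k-1}$. Both $\gamma L$ and $L+\gamma L$ are finitely generated of rank $k$, so the first has finite index in the second. Let $u$ be the uniform law on a set of coset representatives. Take every $x_j$ to be the same self-looping state, with reward law $u$ and return law $\omega$. For $0\le j<k$, let $y_j$ self-loop with that reward shifted by $(1-\gamma)\gamma^j$. Then $\xi_j=(\delta_{\gamma^j}-\delta_0)*\omega$.

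Translation by $\gamma^i$ permutes the cosets, so $(\delta_{\gamma^i}-\delta_0)*u$ has mass zero on each of them. It is therefore a combination of measures $\delta_a-\delta_{a'}$ with $a-a'\in\gamma L$. Telescoping along the generators of $\gamma L$ gives a finite sum
$$(\delta_{\gamma^i}-\delta_0)*u=\sum_{j,r}c_{ijr}\;\delta_r*(\delta_{\gamma^{j+1}}-\delta_0).$$
Convolving with $S_0\omega$ and using $\omega=u*S_0\omega$ gives (1). An affine change moves the finitely many rewards into $[0,1]$. It acts affinely on returns, so it preserves realizability. Hence $N(\gamma)<\infty$.

For some $\gamma$, very few rewards suffice. Write $\beta=1/\gamma$, and define $t_0=1$, $a_i=\lceil\beta t_i\rceil-1$ and $t_{i+1}=\beta t_i-a_i$. One calls $\beta$ a *Parry number* if the $t_i$ take finitely many values. Such numbers are dense in $(1,\infty)$ (Parry, 1960). In this case let every $x_i$ be absorbing with reward $0$, and let $y_i$ pay $\gamma a_i$ and move to $y_{i+1}$, identifying indices with equal $t_i$. Then
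$$\xi_i=\delta_{t_i}-\delta_0=\sum_{a=0}^{a_i-1}S_{\gamma a}\xi_0+S_{\gamma a_i}\xi_{i+1},$$
so $N(\gamma)\le\lceil1/\gamma\rceil$.

Each construction also gives a hard control problem. Take two copies, with parameters $\theta$ and $1-\theta$ and disjoint feature coordinates. Add an initial state whose two actions lead to the two copies of a state whose value depends on $\theta$. Put both actions in the data, each with its own coordinate. The better action depends on $\theta$, and the data does not.

**What the data determines.** We turn to the converse. Let $|R|=m<\infty$, and define the estimable quantities
$$A_r=\Sigma^{-1}\mathbb E\big[\mathbf 1\{\text{reward}=r\}\,\varphi(s)\varphi(s')^\top\big],\qquad b=\Sigma^{-1}\mathbb E[\varphi(s)].$$
For a word $w=(w_0,\dots,w_{h-1})\in R^h$, put
$$A_w=A_{w_0}\cdots A_{w_{h-1}},\qquad z(w)=\sum_{t<h}\beta^{h-t}w_t.$$
Let $W_h$ be the word of the first $h$ rewards, so that $\gamma^hz(W_h)$ is the truncated return. An observable operator model (Jaeger, 2000) would predict $\mathbb P_s(W_h=w)$ by $\varphi(s)^\top A_wb$. Under our assumptions these predictions can be wrong. We show that their errors cancel within groups of words that are known in advance.

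Let $Z_h=z(R^h)$, and define the finite set
$$D=\Big\{\sum_{j=1}^dc_j\beta^j:\ \text{each }c_j\text{ is a sum of }d\text{ elements of }R-R\Big\}.$$
Join two points of $Z_h$ when their difference is in $D$, and call the connected components *clusters*. They depend only on $\gamma,R,d,h$. We claim that for every state $s$, depth $h\geq 1$ and cluster $C$,
$$\mathbb P_s\big(z(W_h)\in C\big)=\sum_{w:\,z(w)\in C}\varphi(s)^\top A_wb.\tag{2}$$

*Step 1: the errors annihilate the Fourier transform of $\nu$.* Let $\psi(\tau)=\int e^{\mathrm i\tau x}\,d\nu(x)$, a continuous function with values in $\mathbb C^d$. The distributional Bellman equation (Bellemare et al., 2017), applied $h$ times, reads
$$\varphi(s)^\top\psi(\beta^h\tau)=\mathbb E_s\big[e^{\mathrm i\tau z(W_h)}\varphi(s_h)^\top\big]\psi(\tau).\tag{3}$$
Take $h=1$, multiply by $\Sigma^{-1}\varphi(s)$, and average over the data. This gives
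$$\psi(\beta\tau)=A(\tau)\psi(\tau),\qquad\text{where } A(\tau)=\sum_re^{\mathrm i\tau\beta r}A_r.\tag{4}$$
In the same way, $\varphi(s)^\top\psi(0)=1$ gives $\psi(0)=b$. Define the row vectors
$$\rho_{h,s}(\tau)=\sum_{w\in R^h}e^{\mathrm i\tau z(w)}\Big(\mathbb E_s\big[\mathbf 1\{W_h=w\}\varphi(s_h)^\top\big]-\varphi(s)^\top A_w\Big).$$
Comparing (3) with the $h$-fold iterate of (4) shows that $\rho_{h,s}\,\psi\equiv0$.

*Step 2: the first $d$ depths span all errors.* We adapt the usual dimension argument for weighted automata (Schützenberger, 1961). An exponential polynomial is a finite combination of functions $e^{\mathrm i\tau x}$ with real frequencies $x$. These are entire, so they form an integral domain; let $F$ be its field of fractions. Let $K_h\subseteq F^d$ be the $F$-span of all $\rho_{j,s}$ with $1\le j\le h$, and let $K_0=\{0\}$.

Put $(T\rho)(\tau)=\rho(\beta\tau)A(\tau)$. Since $z(wr)=\beta z(w)+\beta r$, the Markov property gives
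$$\rho_{h+1,s}(\tau)=(T\rho_{h,s})(\tau)+\sum_{w\in R^h}e^{\mathrm i\beta\tau z(w)}\,\mathbb E_s\big[\mathbf 1\{W_h=w\}\,\rho_{1,s_h}(\tau)\big].$$
Each expectation lies in the finite-dimensional real span of the vectors $\rho_{1,\cdot}$, so the last sum lies in $K_1$. The map $T$ is additive, and $T(f\rho)=f(\beta\,\cdot)\,T\rho$ for $f\in F$. Hence
$$K_{h+1}=K_1+\operatorname{span}_F T(K_h).$$
The increasing chain $K_h$ is therefore constant from its first repetition. Dimensions are at most $d$, so $K_h\subseteq K_d$ for all $h$.

*Step 3: membership in $K_d$ holds cluster by cluster.* Choose a basis $\rho_{j_1,x_1},\dots,\rho_{j_k,x_k}$ of $K_d$, with $k\le d$ and all $j_i\le d$. A row vector is in $K_d$ exactly when appending it to this basis makes every minor of order $k+1$ vanish. These are linear equations in the appended vector, and their nonzero coefficients are signed $k\times k$ minors of the basis. All frequencies of these coefficients lie in $X=Z_{j_1}+\dots+Z_{j_k}$, where $X=\{0\}$ if $k=0$. Note that $X-X\subseteq D$.

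Write $\rho_{h,s}=\sum_C\rho_C$, where $\rho_C$ collects the terms with frequency in the cluster $C$. In each of the linear equations, the contribution of $\rho_C$ has frequencies in $C+X$. These sets are disjoint for different clusters, because $X-X\subseteq D$. Exponentials with distinct frequencies are linearly independent, so each $\rho_C$ satisfies the equations by itself. Thus $\rho_C\in K_d$.

Clearing denominators and using Step 1, we get $f\rho_C\psi\equiv0$ for some nonzero exponential polynomial $f$. The zeros of $f$ are isolated, so $\rho_C\psi\equiv0$ by continuity. At $\tau=0$ this is (2), since $\psi(0)=b$ and $\varphi(\cdot)^\top b=1$. ∎

**The width of the clusters.** Identity (2) determines the truncated return up to the width of a cluster. Let $\ell_h$ be the largest diameter of a cluster in $Z_h$. We bound it in three cases, allowing arbitrary real rewards, including rewards that depend on $\gamma$.

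- **Transcendental $\gamma$:** Choose a basis of the $\mathbb Q(\beta)$-span of $R$ in which every reward has coordinates in $\mathbb Z[\beta]$. View these as polynomials, of degree at most $\kappa$ and with coefficients at most $M$ in absolute value. For every $h$, the coordinates of points of $Z_h$ have coefficients at most $(\kappa+1)M$ in absolute value. Two points of one cluster differ by a sum of elements of $D$, so the coordinates of their difference have degree at most $\kappa+d$. Only finitely many integer polynomials have bounded degree and bounded coefficients. Hence $\sup_h\ell_h<\infty$.

- **$\gamma=p/q$ in lowest terms, with $m<q$:** Choose a basis $v_1,\dots,v_k$ of the $\mathbb Q$-span of $R$ in which every reward has integer coordinates. For each coordinate map $\pi$ and each $x\in D$, the number $p^d\pi(x)$ is an integer. Let $g\ge1$ bound their absolute values. Since $m<q$, we can fix $j$ with $q^j>gm^j$.

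  Along a path $z_0,z_1,\dots$ in a cluster, the integers $y_t=p^d\pi(z_t-z_0)$ start at $0$ and move in steps of size at most $g$. Modulo $q^j$, the number $p$ is invertible and $\beta^j=0$. So the residue of $\pi(z(w))$ depends only on the last $j$ letters of $w$, and the $y_t$ occupy at most $m^j$ residues.

  If some $|y_t|$ reached $q^j$, the path would visit at least $q^j/g>m^j$ distinct integers in $[0,q^j)$, or as many in $(-q^j,0]$. These would be pairwise incongruent, a contradiction. Hence $\ell_h\le q^j\sum_i|v_i|$ for every $h$.

- **Any $\gamma$, with $m<1/\gamma$:** A cluster has at most $m^h$ points, so $\ell_h\le m^h\max D$.

In all three cases $\gamma^h\ell_h\to0$. The rational case is explicit when the rewards are multiples of $1/M$ for an integer $M$. We may then take $g=d^2Mq^d$ and $j=\lceil q\log g\rceil$, which gives $\ell_h\le q^j$.

**The estimator.** Let $\underline z(w)$ be the least point of the cluster containing $z(w)$. Compute $\hat A_r$ and $\hat b$ from empirical moments, and output
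$$\hat V(s)=\sum_{w\in R^h}\gamma^h\underline z(w)\;\varphi(s)^\top\hat A_w\hat b.$$
With exact moments, (2) shows that this equals $\mathbb E_s[\gamma^h\underline z(W_h)]$, which is within $\gamma^h(\ell_h+H)$ of $V(s)$.

Let $\alpha$ be the sum of the Frobenius errors of the empirical versions of the $m+2$ moments $\Sigma$, $\Sigma b$ and $\Sigma A_r$. Variance bounds and Cauchy–Schwarz give $\mathbb E\alpha\le(2+\sqrt m)/\sqrt n$. Changing one sample changes $\alpha$ by at most $6/n$. By McDiarmid's inequality, with probability at least $1-\zeta$,
$$\alpha\le6\sqrt{(m+\log(1/\zeta))/n}.$$

Suppose $\alpha\le\lambda/2$. Then $\sum_r\|A_r\|$, $\sum_r\|\hat A_r\|$, $\|b\|$ and $\|\hat b\|$ are all at most $2/\lambda$. Moreover, $\sum_r\|\hat A_r-A_r\|$ and $\|\hat b-b\|$ are at most $(2/\lambda)(\alpha+\alpha/\lambda)\le4\alpha/\lambda^2$. Replacing the $h+1$ factors of $A_wb$ one at a time, and using $0\le\gamma^h\underline z(w)\le H$, gives
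$$\sup_s|\hat V(s)-V(s)|\le\gamma^h(\ell_h+H)+H(h+1)(2/\lambda)^{h+2}\alpha.$$
In each of the three cases, the right side can be made arbitrarily small by choosing first $h$ and then $n$. So $R$ is not hard.

Together with the constructions, this proves our result.

**Proposition 1.** *Let $\gamma\in(0,1)$, and write rational discount factors as $p/q$ in lowest terms.*

1. *$N(\gamma)$ is finite if and only if $\gamma$ is algebraic, and $N(p/q)=q$. For every $\gamma$ we have $N(\gamma)\ge\lceil1/\gamma\rceil$, with equality when $1/\gamma$ is a Parry number.*
2. *Suppose $R=[0,1]$, or $\gamma=p/q$ and $R=\{0,1/q,\dots,(q-1)/q\}$. Then every learner has worst-case expected error at least $1/2$, regardless of sample size, on instances with realizable return distributions, $d=3$ and coverage $\gamma^2/6$.*
3. *Suppose $\gamma$ is transcendental and $R$ is finite, or $\gamma=p/q$ and $|R|<q$. Then $\ell=\sup_h\ell_h$ is finite and depends only on $\gamma,R,d$. For $\varepsilon,\zeta\in(0,1)$, let $h=\lceil H\log(2(\ell+H)/\varepsilon)\rceil$. On every instance with realizable return distributions and coverage $\lambda$, we have $\sup_s|\hat V(s)-V(s)|\le\varepsilon$ with probability at least $1-\zeta$, provided*
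$$n\ \ge\ \frac{144\,H^2(h+1)^2\,\big(|R|+\log(1/\zeta)\big)}{\varepsilon^2}\Big(\frac2\lambda\Big)^{2h+4}.$$

**Comparison with value-based methods.** Part 3 covers instances that cannot be solved from transitions and mean rewards alone. Take $R=\{0,\gamma,1\}$ and an absorbing state $o$ with reward $0$. Let $s_A$ pay $0$ and move to $s_B$, and let $s_B,s_C,s_D$ all move to $o$. The state $s_B$ pays $\theta$, and $s_C$ pays $\gamma$. The state $s_D$ pays $\gamma$ if $\theta=0$, and a Bernoulli$(\gamma)$ reward if $\theta=1$. In both MDPs,
$$\eta(s_A)=\gamma\,\eta(s_B)+(1-\gamma)\,\eta(o)+\eta(s_C)-\eta(s_D).$$
Put uniform data and indicator features on the four states other than $s_B$, define $\varphi(s_B)$ by the same relation, and rescale.

The transitions and mean rewards in the data do not depend on $\theta$, so neither do the population equations of LSTD and fitted Q-evaluation. For $\theta=1$ the mean reward is not linear in $\varphi$, so Bellman completeness fails too. Yet part 3 applies whenever $\gamma$ is transcendental or is rational with denominator at least $4$.

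The exponential dependence on the horizon in part 3 cannot be removed, because the amplification idea of Wang et al. (2020) still works with rewards in $\{0,1\}$. For $0\le j\le k$, let $x_j$ pay a single reward of $1$ after $j$ steps along the chain $x_j\to\dots\to x_0\to o$. Let $s_{B,j}$ act as $x_j$ with probability $\theta2^{j-k}$, and as $o$ otherwise. For $j\ge1$, let $s_{A,j}$ pay $0$ and move to $s_{B,j-1}$. Let $s_{A,0}$ act as $x_0$ with probability $\theta2^{-k-1}$, and as $o$ otherwise.

Then $\eta(s_{B,j})=2\eta(s_{A,j})-\eta(o)$. Define $\varphi(s_{B,j})$ by this relation, and give the other $d=2k+3$ states uniform data and indicator features scaled by $1/\sqrt5$. The coverage is $1/(5d)$. The two laws of a sample are within $2^{-k}$ in total variation, while $V(s_{B,k})=\theta\gamma^k$. For $\gamma\ge1/2$ and $k=\lfloor H\rfloor$, a small constant accuracy thus needs $\Omega(2^H)$ samples.

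**Final Remark.** Amortila, Jiang and Xie asked whether their bound reflects a fundamental difference between the discounted and finite-horizon settings. In the finite-horizon setting, realizability and coverage at each level always identify the value, by backward regression. In the discounted setting with realizable return distributions, identification first fails at $100$ reward values for $\gamma=0.99$, and at $1000$ for $\gamma=0.991$. It never fails on a finite reward set for $\gamma=e^{-0.01}$, yet two values suffice for a dense set of discount factors in $[1/2,1)$. A correspondence that keeps only the order of $H$ cannot capture this.

Our guarantee assumes exact realizability, and the estimator is not computationally efficient. For irrational algebraic $\gamma$ whose inverse is not a Parry number, we have shown only that $\lceil1/\gamma\rceil\le N(\gamma)<\infty$. Equation (4) is a vector refinement equation, and the arithmetic of the dilation is known to affect the regularity of refinable functions (Dai et al., 2007). That theory may help to find the remaining values of $N(\gamma)$.
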